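# Degree-uniform maximum norm bounds for discrete harmonic extensions and GDSW coarse spaces in 2D

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete harmonic functions of high order are estimated in the maximum norm. The setting is the Laplace operator in 2D on shape-regular, quasi-uniform meshes of triangles ($\mathbb P_k$) or parallelograms ($\mathbb Q_k$). If the elements with an edge on the boundary are rectangles, a weak maximum principle is proved whose constant is independent of the degree $k$, the mesh size, and the domain, which may be any union of elements. For the other elements, such a bound is shown for boundary values of bounded variation on each mesh edge, and a constant of order $\sqrt k$ is obtained for arbitrary boundary values. It follows that, on all these meshes and with equidistant or Gauss–Lobatto nodes, the GDSW and RGDSW coarse basis functions are bounded independently of $k$, of $H/h$, and of the shape of the subdomains.

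**Key words.** weak maximum principle, discrete harmonic extension, high-order methods, domain decomposition, GDSW, RGDSW

**MSC codes.** 65N30, 65N55, 65N35

## 1. Introduction

The Generalized Dryja–Smith–Widlund (GDSW) coarse space [8] and its reduced variant RGDSW [9] are obtained by extending a partition of unity on the interface into the subdomains with minimal energy. They need no coarse mesh and can therefore be used on the irregular subdomains produced by a graph partitioner. Bevilacqua, Klawonn, Lanser, and Wasiak [2] recently analyzed them for finite elements of arbitrary degree $k$. Their edge lemma extends that of [13] and, for a John subdomain of diameter $H$, bounds the squared $L^2$-norm of an edge function by $CH^2(1+\log(H/h))$. Combined with their discrete Sobolev inequality, it gives a pointwise bound that grows like $\log(Hk^2/h)$.

The nodal interface values of these functions lie between 0 and 1. This suggests a question: *can a discrete harmonic function become much larger than its boundary values when the degree increases and the subdomain becomes ragged?*

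For linear elements on acute triangulations, the discrete maximum principle [5] excludes any overshoot. It generally fails for quadratic elements [12], and positive results for high order concern one space dimension [21]. Schatz [19] proved a weak maximum principle, with a constant independent of $h$, on plane polygons. It was extended to convex polyhedra in [14] and to isoparametric elements in [15]. In these works the degree and the domain are fixed, and the constant may depend on both. Approximate maximum principles are also known for Fourier methods [16] and spherical harmonic expansions [18].

To our knowledge, no weak maximum principle uniform in the degree is available for finite elements in 2D. It cannot be expected from maximum norm stability of the Ritz projection, since already on an interval every projection onto $\mathbb P_k$ has norm at least $c\log k$; see [7].

In this work, we consider shape-regular, quasi-uniform affine meshes and prove that the discrete harmonic extension $\mathcal H^k$ satisfies

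$$\|\mathcal H^k g\|_{L^\infty(\Omega)}\le C\,\|g\|_{L^\infty(\partial\Omega)}$$

whenever the elements with an edge on $\partial\Omega$ are rectangles. The constant is independent of $k$, $h$, and $\Omega$. For triangles and general parallelograms, our bound also involves the variation of $g$ on single mesh edges. This gives only $C\sqrt k$ for arbitrary data, but a uniform bound for the GDSW and RGDSW functions. In particular, the logarithm in the $L^2$-bound of the edge lemma can be dropped, and no John condition is needed for that bound.

Section 2 fixes the setting, and Section 3 recalls the coarse spaces. The results are stated and proved in Section 4.

## 2. Model problem

Let $\mathcal T_h$ be a finite conforming mesh consisting either of triangles or of parallelograms. Let $\Omega\subset\mathbb R^2$ be the interior of the union of its closed elements. We assume that every element has diameter at most $h$ and contains a disc of radius $\gamma h$. Nothing else is assumed about $\Omega$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\gamma$, and $X\simeq Y$ if $X\lesssim Y\lesssim X$.

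Let $V^k(K)$ be $\mathbb P_k$ on a triangle and the affine image of $\mathbb Q_k$ on a parallelogram. Let $V^k\subset C(\overline\Omega)$ be the corresponding global space and $V_0^k=V^k\cap H_0^1(\Omega)$. We set $a(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx$, write $a_K$ for its restriction to $K$, and denote by $R_k:H_0^1(\Omega)\to V_0^k$ the Ritz projection.

If $g$ is the trace of a function in $V^k$, its discrete harmonic extension $\mathcal H^kg\in V^k$ is defined by

$$\mathcal H^kg=g\ \text{ on }\partial\Omega,\qquad a(\mathcal H^kg,v)=0\quad\forall v\in V_0^k .$$

Let $u$ be the harmonic function with trace $g$. For every $v\in V^k$ with trace $g$, we have

$$u-\mathcal H^kg=(I-R_k)(u-v).\tag{2.1}$$

## 3. GDSW and RGDSW coarse spaces

Let the elements be partitioned into nonoverlapping subdomains $\Omega_i$. Each mesh edge carries $k+1$ equidistant or Gauss–Lobatto nodes. The interface nodes are grouped into components $\mathcal P$, the subdomain vertices and edges. All interior nodes of one mesh edge belong to the same component.

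The GDSW function $\phi^{\mathcal P}$ is 1 at the nodes of $\mathcal P$, vanishes at the other interface nodes and on $\partial\Omega$, and is discrete harmonic in every $\Omega_i$. An RGDSW function is the sum of a vertex function and the adjacent edge functions, each edge function being divided by the number of vertices adjacent to that edge.

In both cases, consider a combination of the basis functions with coefficients in $[-1,1]$. Its trace on a mesh edge in $\partial\Omega_i$, parametrized by $t\in[0,1]$, is

$$c+(c_0-c)\,\ell(t)+(c_1-c)\,\ell(1-t),\qquad |c|,|c_0|,|c_1|\le1,\tag{3.1}$$

where $\ell\in\mathbb P_k$ is the Lagrange polynomial of the node $t=0$. The basis functions change sign in general; for $k=2$ we have $\min\ell=-1/8$.

## 4. Maximum norm bound for discrete harmonic extensions

For a mesh edge $e\subset\partial\Omega$, let $K_e$ be its element and $\operatorname{Var}_e(g)$ the total variation of $g$ on $e$. Let $\operatorname{Var}(g)$ be the maximum of $\operatorname{Var}_e(g)$ over those $e$ for which $K_e$ is **not** a rectangle, and zero if there are none. We abbreviate maximum norms by $\|\cdot\|_\infty$.

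**Theorem 4.1.** *There is a constant $C$, depending only on $\gamma$, such that for all $k\ge1$ and all traces $g$ of functions in $V^k$,*

$$\|\mathcal H^kg\|_\infty\le C\Big(\|g\|_\infty+\big(\|g\|_\infty\operatorname{Var}(g)\big)^{1/2}\Big).$$

*In particular, $\|\mathcal H^kg\|_\infty\le C\|g\|_\infty$ if every $K_e$ is a rectangle, and $\|\mathcal H^kg\|_\infty\lesssim\sqrt k\,\|g\|_\infty$ in all cases.*

**Corollary 4.2.** *For the GDSW and RGDSW bases of Section 3, on triangles or parallelograms and for any partition into subdomains,*

$$\sum_{\mathcal P}|\phi^{\mathcal P}(x)|\lesssim1\quad\forall x\in\Omega,\qquad\text{and hence}\qquad\|\phi^{\mathcal P}\|_{L^2(\Omega_i)}^2\lesssim|\Omega_i| .$$

The theorem also gives convergence of the $p$-version for Dirichlet data that need not have finite energy.

**Corollary 4.3.** *Fix a mesh for which every $K_e$ is a rectangle. If traces $g_k$ of degree $k$ converge uniformly to $g\in C(\partial\Omega)$, then $\mathcal H^kg_k$ converges uniformly to the harmonic function with boundary values $g$.*

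Sections 4.2 and 4.3 turn elementwise energy bounds into pointwise bounds, without a logarithmic loss. Section 4.4 supplies the energy bounds in terms of the variation of $g$. For oscillating data they are of size $\sqrt k$, and Sections 4.5 and 4.6 remove this factor on rectangles.

### 4.1. Auxiliary results

By scaling, we assume $h=1$. We write $\|v\|_K$ and $|v|_K$ for the norm and seminorm of $H^1(K)$, and set

$$\|v\|_*=\max_K\|v\|_K,\qquad d(x)=\operatorname{dist}(x,\partial\Omega),\qquad d_K=1+\operatorname{dist}(K,\partial\Omega).$$

Let $\mathcal T_\partial$ be the set of elements touching $\partial\Omega$. For $x\in K$, let $r(x)$ be the distance from $x$ to the nearest vertex of $K$. Functions in $H^1_0(\Omega)$ are extended by zero. A disc of radius $t\ge1$ meets $\lesssim t^2$ elements.

We use the following known results. All constants are independent of the degree.

**(A) Lifting** [1, Section 7]. A continuous function on $\partial K$ that is a polynomial of degree at most $m$ on each edge has an extension in $V^m(K)$ whose $H^1$-norm is bounded by its $H^{1/2}(\partial K)$-norm. Hence, if $f\in H^1(K)$ has such a trace, there is $v\in V^m(K)$ with the same trace and $\|f-v\|_K\lesssim\inf_{p\in V^m(K)}|f-p|_K$.

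**(B) Polynomial potentials.** The regularized Poincaré operator [6] is bounded from $L^2(K)^2$ to $H^1(K)$ and recovers $f$ from $\nabla f$ up to a constant. It maps $\mathbb P_{m-1}^2$ to $\mathbb P_m$. On a rectangle, it maps $\mathbb Q_{m-1,m}\times\mathbb Q_{m,m-1}$ to $\mathbb Q_m$.

**(C) Weighted approximation.** For $\sigma\in H^1(K)$,

$$\inf_{p\in\mathbb P_{m-1}}\|\sigma-p\|_{L^2(K)}\lesssim m^{-1}\|r^{1/2}\nabla\sigma\|_{L^2(K)}.$$

This follows from the eigenfunction expansion of the Legendre operator on the square and of its analog on the triangle [4]. Their coefficients, $1-x_i^2$ and products of two different barycentric coordinates, are $\lesssim r$.

**(D) Degree reduction** [10, Theorem 4.4]; see also [2]. There is a linear operator $I^m:V^{2m}\to V^m$ that acts elementwise, reproduces $V^m(K)$, is Gauss–Lobatto interpolation on edges, and satisfies $|I^mv|_K\lesssim|v|_K$.

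**(E) Polynomials on $[-1,1]$** [7, 17, 22]. Let $q\in\mathbb P_n$ and $\delta_n(x)=n^{-2}+n^{-1}\sqrt{1-x^2}$. Then

$$|q^{(j)}|\lesssim\delta_n^{-j}\|q\|_\infty\ \ (j=1,2),\qquad|q|^2\lesssim\delta_n^{-1}\|q\|_{L^2}^2,\qquad\|q'\|_{L^2}\lesssim n^2\|q\|_{L^2}.$$

Moreover, $|q^{(i)}(1)|\le T_n^{(i)}(1)\|q\|_\infty$ for all $i$, where $T_n$ is the Chebyshev polynomial. The Legendre polynomials satisfy

$$|L_n|\lesssim n^{-1/2}(1-x^2)^{-1/4},\qquad|L_n'|\lesssim\min\{n^2,\ n^{1/2}(1-x^2)^{-3/4}\}.$$

We measure approximability by

$$J_m(f,K)=\|\nabla f\|_{L^2(K\cap\{r<m^{-2}\})}+m^{-1}\|r^{1/2}\nabla^2f\|_{L^2(K\cap\{r>m^{-2}/2\})}.$$

**Lemma 4.4.** *For $m\ge1$, we have $\inf_{p\in\mathbb P_m}|f-p|_K\lesssim J_m(f,K)$. If $f\in H_0^1(\Omega)$, there are $f_m\in V_0^m$ and an integer $m'\simeq m$ such that, for all $K$,*

$$\|f-f_m\|_K\lesssim\sum_{K'\cap K\ne\emptyset}J_{m'}(f,K').$$

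*Proof.* Let $\chi$ vanish for $r<m^{-2}/2$, equal 1 for $r>m^{-2}$, and be linear in $r$ in between. Applying (C) to $\chi\nabla f$ and then (B) gives the first assertion.

For the second, we sweep around each vertex as in [3]. Let $n=\lfloor(m-1)/2\rfloor$ and $m'=\max\{n,1\}$. Let $K_1,\dots,K_s$ be a fan at a vertex $\nu$, that is, a maximal chain of elements containing $\nu$ and joined by edges. It either closes up, or begins and ends with boundary edges. Put $J=\sum_iJ_{m'}(f,K_i)$ and choose $p_i\in\mathbb P_n$ with $\|f-p_i\|_{K_i}\lesssim J$. For $n=0$, this is possible because $|f|_K\le J_1(f,K)$.

We define a function $v$ on $K_1,K_2,\dots$ in turn. On $K_i$, we correct $p_i$ so that it takes the values already prescribed on the edges through $\nu$, namely zero on boundary edges and the values of $v$ on earlier elements. On those edges, the correction is a polynomial of degree at most $n$ and equals $(f-p_i)-(f-v)$.

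By induction and the trace theorem, its $H^{1/2}$-norm is $\lesssim J$. This includes the last element, where two edges are prescribed. Indeed, the two values of $f-v$ are then the traces of one $H^1$-function on the two rays bounding $K_1\cup\dots\cup K_{s-1}$, so they satisfy the $H^{1/2}$ compatibility condition at $\nu$. For $s=1$ both vanish.

Take the parallelogram spanned by the two edges of $K_i$ through $\nu$. Extend the correction to its boundary by reflections in the diagonals of the reference square, and lift it by (A). The lifting lies in $\mathbb Q_n\subset\mathbb P_{2n}$ and has degree at most $n$ on both edges. Thus $v$ is continuous on the fan, vanishes on its boundary edges through $\nu$, and satisfies $\|f-v\|_{K_i}\lesssim J$. Multiplying by the hat function of $\nu$ and summing over all fans gives $f_m$. ∎

### 4.2. Elementwise stability of the Ritz projection

The next proof combines an interior energy estimate with duality, in the manner of [19]. A logarithmic cutoff and a capacity estimate take the place of elliptic regularity on $\Omega$.

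**Theorem 4.5.** *Let $m\ge1$, $w\in V_0^m$, and $f\in H_0^1(\Omega)$. Suppose that*

$$\|f\|_K\le\eta\,d_K^{-1}\quad\forall K,\qquad|a(w-f,v)|\le\eta\sum_{K\in\mathcal T_\partial}|v|_K\quad\forall v\in V_0^m .$$

*Then $\|w\|_*\lesssim\eta$.*

*Proof.* Let $M=\|w\|_*$ and $\mu=\max_K|w|_K$.

*Step 1: energy estimates.* Let $\phi:\mathbb R^2\to[0,1]$ be Lipschitz, $\phi_K=\max_K\phi$, and $\Lambda_K=\|\nabla\phi\|_{L^\infty(K)}$. Let $\psi\in V^1$ interpolate $\phi^2$, and put $v=I^m(\psi w)\in V_0^m$. On $K$ we have $v-\phi_K^2w=I^m((\psi-\phi_K^2)w)$. Hence (D) gives

$$|v-\phi_K^2w|_K\lesssim\phi_K\Lambda_KM .$$

The hypotheses imply $|a(w,v)|\le2\eta\sum_Kd_K^{-1}|v|_K$. By Young's inequality,

$$\sum_K\phi_K^2|w|_K^2\lesssim M^2\sum_K\Lambda_K^2+\eta^2\sum_K\phi_K^2d_K^{-2}.$$

First let $\phi$ decrease logarithmically from 1 to 0 between the radii 1 and $R\ge2$ around any point. This gives

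$$\mu\lesssim M(\log R)^{-1/2}+R\eta.\tag{4.1}$$

Next let $1\le t\le d(x)/4$, and let $\phi$ decrease linearly between the radii $t$ and $2t$ around $x$. This gives

$$\sum_{K\cap B(x,t)\ne\emptyset}|w-f|_K^2\lesssim(M+\eta)^2.\tag{4.2}$$

*Step 2: a Green's function.* Fix $\rho\ge32$ and $x_0\in\Omega$. Let $\beta$ be the indicator function of $B(x_0,\rho)$ divided by $\pi\rho^2$, and let $\mathcal G\in H_0^1(\Omega)$ solve $-\Delta\mathcal G=\beta$. Then $\mathcal G\ge0$, and we claim that

$$\int_{\{d<t\}}\mathcal G\,dx\lesssim t^2\log(2t)\qquad(t\ge1).\tag{4.3}$$

The left side is at most $\max U$, where $U\in H_0^1(\Omega)$ solves $-\Delta U=1_{\{d<t\}}$. The maximum is attained at a point $x^*$ with $d(x^*)\le t$. Hence $B(x^*,2t)$ contains a segment $\Sigma\subset\partial\Omega$ of length $\simeq1$.

Let $p$ be the Green potential in $B=B(x^*,4t)$ of arc length on $\Sigma$. Then $p(x^*)\gtrsim1$ and $\max p\lesssim\log(2t)$. The maximum principle in $\Omega\cap B$ yields

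$$U\le\Big(1-\frac p{\max p}\Big)\max U+\frac{16t^2-|x-x^*|^2}4 .$$

Evaluating at $x^*$ proves (4.3).

*Step 3: duality.* Let $\mathcal G_1\in V_0^1$ be the Scott–Zhang interpolant [20] of $\mathcal G$. Then

$$\int\beta\,(w-f)\,dx=a(w-f,\mathcal G-\mathcal G_1)+a(w-f,\mathcal G_1).\tag{4.4}$$

The nonnegative function $\mathcal G$ satisfies $-\Delta\mathcal G\le\beta$ in all of $\mathbb R^2$. The local estimates for subsolutions give

$$\|\mathcal G\|_{H^1(B(x,2))}\lesssim\|\mathcal G\|_{L^1(B(x,4))}+\|\beta\|_{L^2(B(x,4))}.$$

By (4.3), the sum of $|\mathcal G|_K+|\mathcal G_1|_K$ over the elements meeting $\{d<\rho\}$ is at most a constant $C_\rho$, which depends only on $\rho$ and $\gamma$. These elements and the last term of (4.4) therefore contribute at most $C_\rho(\mu+\eta)$.

Cover $\{d\ge\rho\}$ by discs $B_j=B(x_j,t_j)$ with $t_j=d(x_j)/16\ge\rho/16$, such that the discs $4B_j$ have bounded overlap. By (4.2) and interior regularity, the elements meeting $B_j$ contribute

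$$\lesssim(M+\eta)\|\nabla^2\mathcal G\|_{L^2(2B_j)}\lesssim(M+\eta)\big(t_j^{-3}\|\mathcal G\|_{L^1(4B_j)}+\|\beta\|_{L^2(4B_j)}\big).$$

Only a bounded number of the $4B_j$ meet $B(x_0,\rho)$, and $\|\beta\|_{L^2}\lesssim\rho^{-1}$. Summing over dyadic layers with (4.3), we find that the total is $\lesssim(M+\eta)\rho^{-1}\log\rho$.

Finally, $|\int\beta f|\lesssim\eta$. Poincaré's inequality on $B(x_0,\rho)$ gives $\|w\|_K\lesssim|\int\beta w|+C_\rho\mu$ for $K\ni x_0$. With (4.1), we obtain

$$M\le C\,\frac{\log\rho}{\rho}\,(M+\eta)+C_\rho\big(M(\log R)^{-1/2}+R\eta\big).$$

Choosing first $\rho$ and then $R$ large proves the assertion. ∎

### 4.3. A discrete Sobolev inequality without logarithm

The factor $\log k$ in the discrete Sobolev inequality disappears for functions that are orthogonal to the space of half the degree.

**Lemma 4.6.** *If $w\in V_0^{2m}$ and $a(w,v)=0$ for all $v\in V_0^m$, then $\|w\|_\infty\lesssim\|w\|_*$.*

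*Proof.* Fix $x_0\in K$ and put $\rho=m^{-2}+m^{-1}r(x_0)^{1/2}$. Let $\bar w_t$ be the mean of $w$ over $B(x_0,t)$.

There is a shape-regular parallelogram $\Pi\subset K$ of size $\simeq1$ that contains $x_0$ and whose vertices have distance $\gtrsim r(x_0)$ from $x_0$. On the reference triangle, one takes a corner parallelogram near each vertex and a finite covering of the rest. Map $\Pi$ to $[-1,1]^2$, so that $w\in\mathbb Q_{2m}$ and $x_0=(s_0,t_0)$ with, say, $1-|s_0|\gtrsim r(x_0)$. By (E),

$$\int_{-1}^1|\partial_tw(s_0,t)|^2\,dt\lesssim\rho^{-1}|w|_K^2 .$$

Thus $|w(x_0)-w(s_0,t)|\lesssim|w|_K$ for $|t-t_0|\le\rho$. Consider a square in $\Pi$ of side $\simeq\rho$ with a corner at $x_0$. The mean of $w$ over its side $s=s_0$ differs from the mean over the square by $\lesssim|w|_K$. Poincaré's inequality then gives

$$|w(x_0)-\bar w_\rho|\lesssim\|w\|_* .$$

Let $\delta=\min\{d(x_0),1\}$ and $t=\max\{\rho,\delta\}$. Either $t\simeq1$, or $B(x_0,2t)$ contains a boundary segment of length $\simeq t$ and Friedrichs' inequality applies. In both cases $|\bar w_t|\lesssim\|w\|_*$. This finishes the proof if $\rho\ge\delta$.

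If $\rho<\delta$, let $\varphi$ be the radial function supported in $\overline{B(x_0,\delta)}$ with

$$-\Delta\varphi=\frac{1_{B(x_0,\rho)}}{\pi\rho^2}-\frac{1_{B(x_0,\delta)}}{\pi\delta^2}.$$

It satisfies $|\nabla^j\varphi|\lesssim(\rho+|x-x_0|)^{-j}$ for $j=1,2$. On its support, shape regularity gives $r(x)\lesssim r(x_0)+|x-x_0|$. Hence, for $m'\simeq m$ and every element $K'$,

$$J_{m'}(\varphi,K')^2\lesssim\frac1{m^4\rho^2}+\frac{r(x_0)}{m^2\rho^2}+\frac1{m^2\rho}\lesssim1 .$$

Only a bounded number of these terms are nonzero. With $\varphi_m$ from Lemma 4.4, we conclude that

$$|\bar w_\rho-\bar w_\delta|=|a(w,\varphi)|=|a(w,\varphi-\varphi_m)|\lesssim\|w\|_* .\qquad∎$$

As in Bernstein's inverse theorem of approximation theory, we now sum over dyadic degrees.

**Lemma 4.7.** *Let $f\in H_0^1(\Omega)$.*

*(i) Suppose that for every $m\ge k$ there is $f_m\in V_0^m$ with $\|f-f_m\|_K\le\eta\,(k/m)^{1/2}d_K^{-1}$ for all $K$. Then $\|f-R_kf\|_\infty\lesssim\eta$.*

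*(ii) Suppose that $|a(f,v)|\le\eta\,(m/k)^{1/2}\sum_{K\in\mathcal T_\partial}|v|_K$ for all $v\in V_0^m$ and $1\le m\le k$. Then $\|R_kf\|_\infty\lesssim\eta$.*

*Proof.* In case (i), Theorem 4.5 applied to $R_m(f-f_m)$ gives $\|f-R_mf\|_*\lesssim\eta(k/m)^{1/2}$. By Lemma 4.6, the same bound holds for $\|R_{2m}f-R_mf\|_\infty$. Now sum over $m=2^jk$, $j\ge0$.

In case (ii), Theorem 4.5, with zero in place of its function $f$, gives $\|R_mf\|_*\lesssim\eta(m/k)^{1/2}$. By Lemma 4.6, the same bound holds for $\|R_mf-R_{\lceil m/2\rceil}f\|_\infty$. Sum from $m=k$ down to $m=1$, and use $\|R_1f\|_\infty\lesssim\|R_1f\|_*$. ∎

### 4.4. Harmonic extensions of polynomial boundary values

From now on, $\|g\|_\infty\le1$, and $u$ is the harmonic function with trace $g$. Let $u_1\in V^1$ equal $g$ at the boundary vertices and vanish at the interior ones. For each boundary edge $e$, the polynomial $g_e=(g-u_1)|_e$ vanishes at the endpoints of $e$. It satisfies $\|g_e\|_\infty\le2$ and $\operatorname{Var}_e(g_e)\le2\operatorname{Var}_e(g)$.

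Let $z_e$ be harmonic in $K_e$, equal to $g_e$ on $e$, and zero on the rest of $\partial K_e$ and outside $K_e$. We set

$$f=u-u_1-\sum_ez_e\in H_0^1(\Omega).\tag{4.5}$$

**Lemma 4.8.** *For all $m\ge1$ and all $K$, we have $J_m(f,K)\lesssim(k/m)^{1/2}d_K^{-1}$.*

*Proof.* If $K\notin\mathcal T_\partial$, then $f=u$ on $K$ and $|\nabla u|+|\nabla^2u|\lesssim d_K^{-1}$, which suffices.

Let $K\in\mathcal T_\partial$, and let $\nu$ be one of its vertices. On boundary edges through $\nu$, (E) gives

$$|g(x)-g(\nu)|\lesssim\min\{1,k^2|x-\nu|\}\le k^{1/2}|x-\nu|^{1/4}.$$

On a sector $|\vartheta|\le\alpha\le\pi$ with apex $\nu$, the harmonic function $|x-\nu|^{1/4}\cos(\vartheta/4)$ is comparable to $|x-\nu|^{1/4}$. We use it as a barrier for $u$ in the fan containing $K$, and for $z_e$ in $K_e$. Near $\nu$, this gives

$$|u(x)-u(\nu)|+|z_e(x)|\lesssim k^{1/2}|x-\nu|^{1/4}.$$

If $\nu$ is an interior vertex, the bound for $u$ follows from its smoothness.

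For $x\in K$, a disc $B(x,c\,r(x))$ with small $c\simeq1$ meets at most one edge of $K$. If that edge lies on $\partial\Omega$, then $u-\sum z_e$ is harmonic in $K$ and has an affine trace of bounded slope there. If it is an interior edge, then $u$ is harmonic across it and the $z_e$ vanish on it. Odd reflection and the interior estimates for harmonic functions therefore give

$$|\nabla^jf|\lesssim k^{1/2}\,r^{1/4-j}\quad\text{in }K,\qquad j=1,2.\tag{4.6}$$

Integrating (4.6) yields $J_m(f,K)^2\lesssim k/m$. ∎

**Lemma 4.9.** *For $m\ge k$ and every boundary edge $e$, we have $J_m(z_e,K_e)^2\lesssim(k/m)\,(1+\operatorname{Var}_e(g))$.*

*Proof.* After a similarity, $e=[-1,1]\subset\mathbb C$. Write $g_e(\cos\vartheta)=\sum_{n\le k}c_n\cos n\vartheta$. Bernstein's inequality for trigonometric polynomials gives

$$S:=\sum_nn^2c_n^2=\frac2\pi\int_0^\pi|\partial_\vartheta\, g_e(\cos\vartheta)|^2\,d\vartheta\lesssim k\operatorname{Var}_e(g).$$

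Let $F(\zeta)=\sum c_n\zeta^n$ and $Z(x)=\operatorname{Re}F(\zeta)$, where $x=(\zeta+\zeta^{-1})/2$ and $|\zeta|<1$. Then $Z$ is harmonic outside $e$, is bounded by 2, and equals $g_e$ on $e$.

The proof of (4.6) applies to $Z-z_e$, with the barrier used in the slit plane. Indeed, this difference vanishes on $e$, and $Z$ is harmonic across the other edges. It remains to bound $J_m(Z,K_e)$.

Put $\tau=|1-\zeta^2|$. On $K_e$, we have $|d\zeta/dx|\simeq\tau^{-1}$ and $|d^2\zeta/dx^2|\lesssim\tau^{-3}$. Also, $r\lesssim\tau^2$, and $r\simeq\tau^2$ except near the vertices not on $e$, where $Z$ has bounded derivatives. Changing variables, we obtain

$$J_m(Z,K_e)^2\lesssim\frac1{m^2}\int_{|\zeta|<1}|F''|^2\,dA+\frac1m\int_{|\zeta|<1}\frac{|F'|^2}{\tau}\,dA+\frac1{m^2}.$$

The first integral is at most $\pi kS$. Since $dA/\tau$ is a Carleson measure, the second is bounded by a multiple of the squared Hardy norm of $F'$, which is $S$. Thus $J_m(Z,K_e)^2\lesssim(S+1)/m$. ∎

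### 4.5. A resolvent estimate in one dimension

Let $k\ge2$ and $X=\{q\in\mathbb P_k:q(\pm1)=0\}$. Define $A:X\to X$ by $\int(Aq)\,v=\int q'v'$ for all $v\in X$, and put $a_s(q,v)=\int_{-1}^1(q'v'+s^2qv)$.

Let $G_sq$ be the solution of $-y''+s^2y=q$, $y(\pm1)=0$, so that $\|G_sq\|_\infty\le s^{-2}\|q\|_\infty$. We denote the Galerkin error by $D_s=(A+s^2)^{-1}-G_s$.

**Lemma 4.10.** *For $s>0$, $q\in X$ with $\|q\|_\infty\le1$, and $v\in\mathbb P_k$,*

$$\|D_sq\|_\infty\lesssim\min\{s^{-2},k^{-2}\},\tag{4.7}$$

$$|a_s(D_sq,v)|\lesssim\min\{ks^{-3/2},\,k^{-1}s^{-1/2}\}\,\big(|v(1)|+|v(-1)|\big).\tag{4.8}$$

*In particular, $s^2(A+s^2)^{-1}$ is bounded on $X$ in the maximum norm, uniformly in $s$ and $k$.*

*Proof.* We may assume that $q$ is even or odd. We write the Galerkin equation for $y=(A+s^2)^{-1}q$ in the form used for tau methods [11]. The residual lies in $\mathbb P_k$, has the parity of $q$, and is orthogonal to $(1-x^2)\mathbb P_{k-2}$. Hence

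$$-y''+s^2y=q+\tau L_n',\qquad D_sq=\tau\,G_sL_n',$$

for a number $\tau$ and one $n\in\{k,k+1\}$, with $\deg q\le N:=n-1$.

*Step 1: the coefficient.* Since $y$ is a polynomial, $y=\sum_{i\text{ even}}s^{-i-2}(q+\tau L_n')^{(i)}$. The condition $y(1)=0$ gives

$$\tau=-\frac{\sum_{i\text{ even}}s^{-i}q^{(i)}(1)}{\sum_{i\text{ even}}\omega_i},\qquad\omega_i=s^{-i}L_n^{(i+1)}(1)=\frac{s^{-i}\,(N+i+2)!}{2^{i+1}(i+1)!\,(N-i)!},$$

where $0\le i\le N$. We have $q(1)=0$. For $i\ge1$, (E) yields

$$\frac{|q^{(i)}(1)|}{L_n^{(i+1)}(1)}\le\frac{T_N^{(i)}(1)}{L_n^{(i+1)}(1)}=\frac{2N(i+1)\,4^i\binom{2i}{i}^{-1}}{(N+i)(N+i+1)(N+i+2)}\lesssim\frac{i^{3/2}}{N^2}.$$

So $N^2|\tau|$ is bounded by a multiple of the mean of $i^{3/2}$ over even $i$ with weights $\omega_i$. This mean is at most $N^{3/2}$. Moreover,

$$\frac{\omega_{i+1}}{\omega_i}=\frac{(N+i+3)(N-i)}{2s(i+2)}\le\frac{2N^2}{s(i+2)},$$

and hence $i^2\omega_i\le(2N^2/s)^2\,\omega_{i-2}$. The mean of $i^2$ is thus at most $(2N^2/s)^2$. By Jensen's inequality,

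$$|\tau|\lesssim\min\{k^{-1/2},\,ks^{-3/2}\}.\tag{4.9}$$

*Step 2: the response to $L_n'$.* We claim that

$$\|G_sL_n'\|_\infty\lesssim\min\{k^{-3/2},\,k^{-1}s^{-1/2}\}.\tag{4.10}$$

If $p(\pm1)=0$, then $G_sp''=s^2G_sp-p$, so $\|G_sp''\|_\infty\le2\|p\|_\infty$. The function $\widehat L=-(1-x^2)L_n'/(n(n+1))$ satisfies $\widehat L'=L_n$ and $|\widehat L|\lesssim n^{-3/2}(1-x^2)^{1/4}$. Taking $p=\widehat L$ proves the first bound in (4.10), which implies the second for $s\le n$. For $s\ge n^2$, the second bound follows from $\|L_n'\|_\infty\lesssim n^2$.

For $n<s<n^2$, put $\delta=n^2/s^2\in(n^{-2},1)$. Let $\chi$ be a smooth cutoff that is 1 for $1-x^2\le\delta$ and 0 for $1-x^2\ge2\delta$, with $|\chi^{(j)}|\lesssim\delta^{-j}$. By (E),

$$\|\chi\widehat L\|_\infty\lesssim n^{-3/2}\delta^{1/4},\qquad\|L_n'-(\chi\widehat L)''\|_\infty\lesssim n^{1/2}\delta^{-3/4}.$$

Therefore $\|G_sL_n'\|_\infty\lesssim n^{-3/2}\delta^{1/4}+s^{-2}n^{1/2}\delta^{-3/4}=2n^{-1}s^{-1/2}$. Multiplying (4.9) and (4.10) gives (4.7).

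*Step 3: the flux.* Let $\Psi=\sum_\pm v(\pm1)\sinh(s(1\pm x))/\sinh2s$. Since $\Psi''=s^2\Psi$ and $\deg v'<n$,

$$a_s(G_sL_n',v)=\int L_n'\,(v-\Psi)=\int L_n\Psi'=-\frac{s^2}{n(n+1)}\int L_n\,\big((1-x^2)\Psi\big)'.$$

The last equality is Legendre's equation. With $t=|v(1)|+|v(-1)|$, we have $\|\Psi'\|_{L^1}\le t$ and $\|((1-x^2)\Psi)'\|_{L^1}\lesssim t/s$. Since $|L_n|\le1$, we get $|a_s(G_sL_n',v)|\lesssim\min\{1,s/k^2\}\,t$. Together with (4.9), this proves (4.8). ∎

### 4.6. Rectangular elements

On a rectangle, we replace $z_e$ by a bounded function that is well approximated in degree $k$ and is almost discrete harmonic. It comes from discretizing in the tangential variable only.

**Lemma 4.11.** *Let $K=K_e$ be a rectangle. There is $z_e^*\in H^1(K)$ with the trace of $z_e$ such that*

1. $\|z_e^*\|_\infty\lesssim1$;
2. $\inf_{p\in\mathbb Q_m}|z_e^*-p|_K\lesssim k/m$ *for* $m\ge k$;
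3. $|a_K(z_e^*-z_e,v)|\lesssim(m/k)^{1/2}|v|_K$ *for* $1\le m\le k$ *and all* $v\in\mathbb Q_m$ *vanishing on* $e$.

*Proof.* For $k=1$ we have $z_e=0$, so let $k\ge2$. After a similarity, $K=(-1,1)\times(0,b)$ with $b\simeq1$, and $e$ is the lower edge.

Let $(\mu_i^2,\varphi_i)$ be the $L^2$-orthonormal eigenpairs of $A$; by (E), $1\lesssim\mu_i\lesssim k^2$. Write $g_e=\sum\hat g_i\varphi_i$ and $s_j=j\pi/b$, and define

$$\hat z=\sum_i\hat g_i\,\varphi_i(x)\,\frac{\sinh\mu_i(b-y)}{\sinh\mu_ib}=\frac2b\sum_{j\ge1}s_j\sin(s_jy)\,(A+s_j^2)^{-1}g_e .$$

The sine series of $z_e$ is the same with $G_{s_j}$ in place of $(A+s_j^2)^{-1}$. Thus $\varepsilon=\hat z-z_e\in H_0^1(K)$ has the sine coefficients $\varepsilon_j=(2/b)\,s_jD_{s_j}g_e$. With $\chi=1-y/b$, we set

$$z_e^*=z_e+\chi\varepsilon=\chi\hat z+(y/b)\,z_e .$$

*Property 1.* Let $c_j=s_j(A+s_j^2)^{-1}g_e$. The derivative of $s(A+s^2)^{-1}$ is $(A+s^2)^{-1}-2s^2(A+s^2)^{-2}$. Hence Lemma 4.10 gives $\|c_j\|_\infty\lesssim j^{-1}$ and $\|c_{j+1}-c_j\|_\infty\lesssim j^{-2}$.

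Fix $0<y<b$. For $j\le1/y$, use $|\sin s_jy|\lesssim jy$. For $j>1/y$, sum by parts, using that the partial sums of $\sin s_jy$ are $\lesssim1/y$. This gives $|\hat z|\lesssim1$. Also, $|z_e|\le2$.

*Property 2.* By (E), $\|Ag_e\|_{L^2}\le\|g_e''\|_{L^2}\lesssim k^3$. Dirichlet's principle and Hölder's inequality give

$$|z_e|_K^2\le|\hat z|_K^2\lesssim\sum_i\hat g_i^2\mu_i\lesssim k^{3/2}.$$

Since $yz_e\in H_0^1(K)$ and $\Delta(yz_e)=2\partial_yz_e$, we get $\|\nabla^2(yz_e)\|_{L^2(K)}\lesssim k$. By (B) and (C), $yz_e$ is approximated from $\mathbb P_m$ with error $\lesssim k/m$.

Next, $\chi\hat z=\sum\hat g_i\varphi_i(x)\psi_i(y)$ with $|\psi_i^{(l)}|\lesssim\mu_i^le^{-\mu_iy}$ for $l\le5$. Let $\mathcal L=-\partial_y\,y(b-y)\,\partial_y$ be the Legendre operator, and let $\pi_m$ be the $L^2$-projection onto $\mathbb P_{m-1}$ in $y$. For $l=0,1$,

$$\|(I-\pi_m)\psi_i^{(l)}\|_{L^2}^2\le m^{-8}\|\mathcal L^2\psi_i^{(l)}\|_{L^2}^2\lesssim m^{-8}\mu_i^{3+2l}.$$

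Both the $\varphi_i$ and the $\varphi_i'$ are orthogonal, so

$$\|(I-\pi_m)\nabla(\chi\hat z)\|_{L^2(K)}^2\lesssim m^{-8}\sum_i\hat g_i^2\mu_i^5\lesssim m^{-8}k^2\|Ag_e\|_{L^2}^2\lesssim(k/m)^8 .$$

The projected gradient lies in $\mathbb Q_{m-1,m}\times\mathbb Q_{m,m-1}$, and (B) gives the assertion.

*Property 3.* Integration by parts gives

$$a_K(\chi\varepsilon,v)=a_K(\varepsilon,\chi v)-\frac2b\int_K\varepsilon\,\partial_yv .$$

By (4.7), $\|\varepsilon\|_{L^2(K)}^2\lesssim\sum_js_j^2\min\{s_j^{-4},k^{-4}\}\lesssim1/k$. This bounds the last term.

The function $\chi v$ vanishes for $y=0$ and $y=b$. Let $v_j\in\mathbb P_m$ be its sine coefficients, and put $t_j=|v_j(1)|+|v_j(-1)|$. The trace inequality and (E) give

$$s_jt_j^2\lesssim a_{s_j}(v_j,v_j),\qquad s_j^2t_j^2\lesssim m^2a_{s_j}(v_j,v_j).$$

Taking the geometric mean and summing, we obtain $\sum_js_j^{3/2}t_j^2\lesssim m|\chi v|_K^2\lesssim m|v|_K^2$. By Parseval's identity, (4.8), and the Cauchy–Schwarz inequality,

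$$|a_K(\varepsilon,\chi v)|\lesssim\sum_j\min\Big\{\frac k{\sqrt{s_j}},\frac{\sqrt{s_j}}k\Big\}\,t_j\lesssim\Big(\sum_j\min\{k^2s_j^{-5/2},\,k^{-2}s_j^{-1/2}\}\Big)^{1/2}\sqrt m\,|v|_K .$$

Splitting the last sum at $s_j=k^2$ shows that it is $\lesssim1/k$. ∎

### 4.7. Proof of the maximum norm bound

*Proof of Theorem 4.1.* Let $\|g\|_\infty=1$ and $\eta=1+\operatorname{Var}(g)^{1/2}$. If $K_e$ is a rectangle, take $z_e^*$ from Lemma 4.11 and extend it by zero. Otherwise, set $z_e^*=z_e$.

By (A) and Lemmas 4.4, 4.9, and 4.11, for each $m\ge k$ there is $v_{e,m}\in V^m(K_e)$ with the trace of $z_e$ and

$$\|z_e^*-v_{e,m}\|_{K_e}\lesssim\eta\,(k/m)^{1/2}.$$

We extend it by zero and apply (2.1) with $v=u_1+\sum_ev_{e,k}$. With $f$ from (4.5), this gives

$$u-\mathcal H^kg=(I-R_k)f+(I-R_k)f_1-f_2+R_kf_2,$$

$$f_1=\sum_e(z_e^*-v_{e,k}),\qquad f_2=\sum_e(z_e^*-z_e).$$

We bound the four terms in the maximum norm.

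- By Lemmas 4.4 and 4.8, Lemma 4.7(i) applies to $f$. The first term is $\lesssim1$.
- Lemma 4.7(i) also applies to $f_1$, with the approximations $\sum_e(v_{e,m}-v_{e,k})\in V_0^m$. The second term is $\lesssim\eta$.
- By property 1 of Lemma 4.11, $\|f_2\|_\infty\lesssim1$.
- By property 3 and Lemma 4.7(ii), $\|R_kf_2\|_\infty\lesssim1$.

Since $|u|\le1$, the estimate follows. A polynomial of degree $k$ has at most $k$ intervals of monotonicity. Hence $\operatorname{Var}(g)\le2k\|g\|_\infty$, which gives the bound with $\sqrt k$. ∎

*Proof of Corollary 4.2.* We first show that the variation of $\ell$ is $\lesssim1$. This polynomial has $k$ simple real zeros. It is therefore monotone up to the first zero and has exactly one extremum between consecutive zeros.

For equidistant nodes, $\ell(t)=\prod_{i=1}^k(1-kt/i)$. For $j<kt<j+1$ and $1\le j\le k-1$, we have

$$|\ell(t)|\le\tfrac14\tbinom kj^{-1}\le\tfrac1{4k}.$$

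The variation is thus at most $3/2$.

For Gauss–Lobatto nodes, $\ell=(1+x)L_k'(x)/(k(k+1))$ with $x=1-2t=\cos\vartheta$. By (E), $|\ell|\lesssim(k\vartheta)^{-3/2}$. The $j$-th zero lies at $\vartheta\gtrsim j/k$; see [22]. The $j$-th extremum is therefore $\lesssim j^{-3/2}$, which is summable.

Hence the traces (3.1) have bounded size and variation. Theorem 4.1 on $\Omega_i$ gives $|\sum c_{\mathcal P}\phi^{\mathcal P}(x)|\lesssim1$ whenever all $|c_{\mathcal P}|\le1$. It remains to choose $c_{\mathcal P}=\operatorname{sign}\phi^{\mathcal P}(x)$. ∎

The same argument applies to the edge functions with piecewise linear boundary values used in the edge lemma of [2].

*Proof of Corollary 4.3.* Let $u$ and $u^{(j)}$ be harmonic with boundary values $g$ and $g_j$. For $k\ge j$, repeat the proof of Theorem 4.1 for $g_j$, with $z_e^*=z_e$ on every edge and with Lemmas 4.8 and 4.9 applied in degree $j$. Lemma 4.7(i) then gives

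$$\|u^{(j)}-\mathcal H^kg_j\|_\infty\lesssim jk^{-1/2}\|g_j\|_\infty .$$

The classical maximum principle and Theorem 4.1 yield

$$\|u-\mathcal H^kg_k\|_\infty\lesssim\|g-g_j\|_\infty+jk^{-1/2}\|g_j\|_\infty+\|g_j-g_k\|_\infty .$$

Let first $k\to\infty$ and then $j\to\infty$. ∎

## 5. Conclusion

On shape-regular, quasi-uniform meshes with rectangles along the boundary, discrete harmonic functions satisfy a weak maximum principle with one constant for all degrees, mesh sizes, and domains. On such meshes of triangles or general parallelograms, the GDSW and RGDSW basis functions are still uniformly bounded, whatever the shape of the subdomains.

For arbitrary boundary values on triangles and nonrectangular parallelograms, we have proved only the constant $C\sqrt k$, and we do not know whether any growth occurs. Lemma 4.11 is the only step that needs rectangles. Nonaffine quadrilaterals, virtual elements, and three dimensions are not covered.
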